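# Invariant Patterns in Driven Networks of Kuramoto Oscillators: An Algebraic Approach for Accessibility and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster synchronization confines a network of oscillators to a lower-dimensional part of its state space. In this work we ask what else can do so. We consider Kuramoto networks with nonnegative weights and arbitrary natural frequencies, in which some nodes (possibly only one) receive an input and every node can be reached from them in the graph. We prove that such a network is strongly accessible from every state if and only if no nontrivial partition that isolates the driven nodes satisfies the cluster conditions of Tiberi et al. No genericity is assumed, and the corresponding statement for the linearized network is false. For undirected networks we find, for every initial state, the manifold in which the reachable set has interior. It is determined by cluster synchronization and by the Watanabe–Strogatz reduction alone. For directed networks this classification fails, and we construct a hierarchy of further invariant sets from Blaschke products. Finally, we show that inputs with sufficiently many incommensurate sinusoids make the cluster conditions necessary along every trajectory, and that sufficiently weakly coupled networks with nonresonant frequencies are globally controllable.

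## I. Introduction

Many oscillatory systems can be actuated at only a few locations. An electrode stimulates one region of the brain, and a pacemaker acts on a few cells of a tissue. The effect on the remaining units depends on the relations among phases that the network preserves whatever the input does. Such relations are useful when a pattern must be protected, and they are obstacles when it must be broken.

For Kuramoto oscillators two mechanisms of this kind are classical. Groups of oscillators can share their phase, and groups of identical oscillators in a common field can move by a common Möbius transformation. In this paper we show that, in undirected networks with nonnegative weights, there is no third mechanism. We also show that the first mechanism alone decides whether a network, directed or not, is strongly accessible from every state.

**Related work.** Our starting point is the work of Tiberi, Favaretto, Innocenti, Bassett, and Pasqualetti [1]; see also [2], and [3] for stability. It shows that a partition can be synchronized if the nodes of each cluster have equal natural frequencies and receive equal total weight from every other cluster. The converse is stated in [1] for clusters that move at different speeds, but it requires a stronger hypothesis (Remark 2). Converse results for general network vector fields, such as those discussed in [4], perturb the vector field and so leave the Kuramoto model.

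The Möbius reduction is due to Watanabe and Strogatz [5], with its group-theoretic form in [6] and its extension to several populations in [7]. The recent work [8] characterizes when a cross-ratio is conserved on a graph, and finds further constants of motion of unforced networks. These works construct invariants. Our purpose is to prove that a list of invariants is complete once the network is driven.

In linear leader-follower networks, equitable partitions obstruct controllability [9], but their absence does not guarantee it [10]. For nonlinear networks, symmetries obstruct accessibility [11]. The work closest to ours in method is [12], [13], where Lie brackets are propagated through networks of mechanical oscillators. We borrow from [12] the idea of separating neighbors with a Vandermonde argument. The conditions in these papers are sufficient ones, and they restrict the graph or the interaction potentials. To our knowledge, no necessary and sufficient graph condition has been available for Kuramoto networks.

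**Paper contributions.** The contributions of this paper are threefold. All of them assume that the weights are nonnegative and that every node can be reached from the driven nodes.

First, we prove that the partitions of [1], with the driven nodes isolated, are the only obstruction to strong accessibility from every state (Theorem 3.3).

Second, for undirected networks we compute the dimension of the reachable set from every state, and identify the invariant manifold that contains it (Theorem 4.2). This is a converse to the Watanabe–Strogatz reduction. We also construct directed networks with invariant sets of a different kind (Theorem 4.4).

Third, we show that a single quasi-periodic input with enough frequencies destroys every trigonometric polynomial relation among the phases that any input can destroy (Theorem 5.2). We use this fact to prove global controllability for weak coupling and nonresonant natural frequencies (Theorem 5.3).

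**Paper organization.** Section II introduces the model. Section III proves the accessibility criterion, and Section IV studies the invariant manifolds. Section V treats explicit inputs and steering, and Section VI closes with open questions.

## II. Problem setup and preliminary notions

Let $\mathcal V=\{1,\dots,n\}$, and let $a_{jk}$ be the weight of the edge from node $k$ to node $j$, with $a_{jj}=0$. Let $\mathcal U\subseteq\mathcal V$ be a nonempty set of *driven* nodes. The phases $\theta\in\mathbb T^n$ obey

$$\dot\theta_j=\omega_j+\sum_{k=1}^n a_{jk}\sin(\theta_k-\theta_j)+u_j,\tag{1}$$

where $u_j$ is piecewise continuous and $u_j=0$ for $j\notin\mathcal U$. We write (1) as $\dot\theta=f+\sum_{j\in\mathcal U}u_je_j$, with $e_j=\partial/\partial\theta_j$. The following assumption holds throughout the paper.

**(H)** The weights are nonnegative, and every node can be reached from $\mathcal U$ along edges of positive weight.

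In a strongly connected network with positive edge weights, (H) holds for any single driven node. For $C\subseteq\mathcal V$, let $a_{jC}=\sum_{k\in C}a_{jk}$, and let $\mathbf 1_C$ be the indicator vector of $C$.

**Definition 1 (Admissible partition).** A partition of $\mathcal V$ into clusters is *admissible* if each driven node forms a cluster by itself, and any two nodes $j,k$ of the same cluster satisfy

(i) $a_{jC}=a_{kC}$ for every other cluster $C$, and

(ii) $\omega_j=\omega_k$.

The partition into singletons is called *trivial*. □

Conditions (i) and (ii) are those of [1]. By substitution in (1), the states that are constant on the clusters of an admissible partition form a torus that is invariant for every input.

Let $\mathcal P(\theta)$ be the coarsest admissible partition on whose clusters $\theta$ is constant. To compute it, isolate the driven nodes and group the others by phase and natural frequency. Then repeatedly split a cluster according to the weights that its nodes receive from another cluster. An admissible partition that refines the current one still does so after a split. Hence the procedure reaches $\mathcal P(\theta)$ in fewer than $n$ splits.

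**Definition 2 (Strong accessibility).** Let $\mathcal R_t(\theta)$ be the set of states reachable from $\theta$ at time exactly $t$. The network is *strongly accessible* from $\theta$ if $\mathcal R_t(\theta)$ has nonempty interior for every $t>0$. □

Let $\mathcal L$ be the real span of the fields $e_j$, $j\in\mathcal U$, and of their iterated brackets with $f$ and with the $e_k$, $k\in\mathcal U$. This is a Lie algebra, and $[f,\mathcal L]\subseteq\mathcal L$. Let $r(\theta)$ be the dimension of its evaluation at $\theta$. By the theorem of Sussmann and Jurdjevic [14], an analytic control-affine system on a manifold $M$ is strongly accessible from $\theta$ if and only if $r(\theta)=\dim M$.

**Example 1 (A driven path).** Consider the undirected path on six nodes with unit weights, equal frequencies, and $\mathcal U=\{2\}$. The splitting procedure shows that only the trivial partition is admissible. Yet the linearization at synchrony is uncontrollable, because the Laplacian eigenvector $(1,0,-1,-1,0,1)$ vanishes at node 2. Theorem 3.3 will show that the nonlinear network is strongly accessible from every state, including synchrony. □

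## III. Conditions for accessibility

In this section we compute brackets on the smallest invariant algebraic variety through a given state. This lets us divide by nonzero functions without assuming that the state is generic.

Let $z_j=e^{\mathrm i\theta_j}$ and $\partial_j=\partial/\partial z_j$. Let $R=\mathbb C[z_1^{\pm1},\dots,z_n^{\pm1}]$ be the ring of trigonometric polynomials. Then $e_j=\mathrm iz_j\partial_j$ and

$$f=\sum_j\Big(\mathrm i\omega_jz_j+\frac12\sum_k a_{jk}\Big(z_k-\frac{z_j^2}{z_k}\Big)\Big)\partial_j.\tag{2}$$

Call an ideal of $R$ *stable* if $f$ and the $e_j$, $j\in\mathcal U$, map it into itself. The zero set of a stable ideal is invariant for every input, because its generators satisfy a linear differential equation along trajectories.

Fix a state $\theta^0$. Let $I$ consist of those $p\in R$ for which $D_1\cdots D_sp$ vanishes at $\theta^0$ for all $s\ge0$ and all $D_1,\dots,D_s\in\{f\}\cup\{e_j:j\in\mathcal U\}$. This is the largest stable ideal that vanishes at $\theta^0$. In a Noetherian ring containing $\mathbb Q$, a derivation that preserves an ideal also preserves the minimal primes over it [15]. One of the minimal primes over $I$ vanishes at $\theta^0$, so $I$ is prime.

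Let $K$ be the fraction field of $R/I$. The field $f$ and the elements of $\mathcal L$ induce derivations of $K$. Let $\mathcal D$ be the $K$-span of $\mathcal L$. Then

$$[\mathcal D,\mathcal D]\subseteq\mathcal D,\qquad [f,\mathcal D]\subseteq\mathcal D.$$

We identify a $\mathbb C$-linear derivation $D$ of $K$ with $(Dz_1,\dots,Dz_n)\in K^n$. A vector field with coefficients in $R$ belongs to $\mathcal D$ if its coefficient vector does. By the chain rule, brackets of such fields can be computed in $R$ and then reduced modulo $I$.

**Lemma 3.1 (Rank).** It holds $\dim_K\mathcal D=r(\theta^0)$.

*Proof.* Let $r=r(\theta^0)$, and consider matrices whose columns are coefficient vectors of elements of $\mathcal L$. Some minor of order $r$ is nonzero at $\theta^0$, hence nonzero in $K$.

The minors of order $r+1$ vanish at $\theta^0$. For $D=f$ or $D=e_j$, the derivative of a column $X$ along $D$ is $[D,X]+J_DX$, where $J_D$ is the Jacobian matrix of $D$. By multilinearity, these minors generate a stable ideal. Therefore they lie in $I$. ∎

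For $c\in\mathbb R^n$ and $h\in\{0,1,2\}$, let $L_h(c)=\sum_jc_jz_j^h\partial_j$. With products of vectors taken entrywise,

$$[L_h(c),L_{h'}(c')]=(h'-h)\,L_{h+h'-1}(cc'),\qquad h<h'.\tag{3}$$

The three fields $L_h(\mathbf 1_S)$ generate the simultaneous Möbius transformations of the nodes in $S$.

**Lemma 3.2 (Block structure).** Two nodes satisfy $z_j=z_k$ in $K$ if and only if they lie in the same cluster $C$ of $\mathcal P(\theta^0)$. Denote this common value by $z_C$. There is an admissible partition, whose elements we call *blocks*, with the following properties.

(a) Each block is a union of clusters of $\mathcal P(\theta^0)$. All three fields $L_h(\mathbf 1_S)$ belong to $\mathcal D$ if and only if $S$ is a union of blocks.

(b) If the cluster $C$ lies outside the block $B$, then $a_{jC}$ is the same for all $j\in B$.

(c) If the cluster $C$ lies in the block $B$, then $\mathcal D$ contains
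$$W_C=\sum_{j\in B}a_{jC}(z_j-z_C)^2\partial_j.$$

(d) It holds $f-G\in\mathcal D$, where
$$G=\sum_B\sum_{j\in B}\Big(\mathrm i\omega_jz_j+\sum_{k\in B}a_{jk}(z_k-z_j)\Big)\partial_j.$$

*Proof.* Until the last step, a cluster means a class of nodes whose coordinates are equal in $K$.

*Step 1: definition of the blocks.* Let $\mathcal A$ be the set of $c\in\mathbb R^n$ such that $L_0(c),L_1(c),L_2(c)\in\mathcal D$. By (3), this subspace is closed under entrywise products. Hence it is spanned by the indicators of disjoint sets, which we call blocks. Each driven node is a block, because $\mathcal D$ contains all $K$-multiples of $e_j$. The derivation $L_0(\mathbf 1_B)$ takes equal values on equal elements of $K$, so each block $B$ is a union of clusters.

*Step 2: propagation along the edges.* Fix a block $B$. Bracketing with $L_0(\mathbf 1_B)$ differentiates the coefficients of (2) in the direction $\mathbf 1_B$. Three such derivatives annihilate all terms except $z_j^2/z_k$ with $k\in B$. For $j\in B$ we use

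$$\frac{z_j^2}{z_k}=\frac{(z_j-z_k)^2}{z_k}+2z_j-z_k,\tag{4}$$

and the fact that $L_0(\mathbf 1_B)$ annihilates $z_j-z_k$. Thus, for every $h\ge3$, the $h$-fold bracket of $L_0(\mathbf 1_B)$ with $f$ is a nonzero multiple of

$$\sum_{C\subseteq B}z_C^{-h-1}\big(L_2(c^C)+W_C\big),$$

where $c^C_j=a_{jC}$ for $j\notin B$ and $c^C_j=0$ for $j\in B$.

The $z_C$ are distinct nonzero elements of $K$. Inverting a Vandermonde matrix gives $L_2(c^C)+W_C\in\mathcal D$ for each $C\subseteq B$. The bracket with $L_1(\mathbf 1_B)$ annihilates the first summand and fixes the second. Hence both summands belong to $\mathcal D$, which proves (c).

Write $c=c^C$. Complex conjugation of functions on $\mathbb T^n$ preserves $I$ and $\mathcal D$, because $f$ and the $e_j$ are real. It sends $z_j^2\partial_j$ to $-\partial_j$, so $L_0(c)\in\mathcal D$. By (3), $\mathcal D$ contains $L_1(c^2)$, and then also $L_0(c^{2s+1})$ and $L_2(c^{2s+1})$ for all $s\ge0$. Since $c\ge0$, the vector $c^2$ is a linear combination of odd powers of $c$. Therefore $c^2\in\mathcal A$. It follows that $c$ is constant on each block and vanishes outside the union of the blocks.

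This proves (b). It also shows that an edge of positive weight that starts in a block ends in a block. By (H), the blocks cover $\mathcal V$.

*Step 3: natural frequencies.* By (2) and (4), the following identity holds in $K^n$:

$$f-G=\frac12\sum_C\Big(z_CL_0(c^C)-z_C^{-1}L_2(c^C)-z_C^{-1}W_C\Big).$$

This proves (d). Consequently $\mathcal D$ contains $[L_0(\mathbf 1_B),G]=\mathrm iL_0(\omega\mathbf 1_B)$. Bracketing twice with $L_2(\mathbf 1_B)$ gives $\omega\mathbf 1_B\in\mathcal A$, so $\omega$ is constant on $B$. Together with (b), this shows that the partition into blocks is admissible.

*Step 4: identification of the clusters.* Let $j,k$ lie in the same cluster, and let $C$ be another cluster. If $C$ lies in a different block, then $a_{jC}=a_{kC}$ by (b). If $C$ lies in the same block, the equality follows from $W_Cz_j=W_Cz_k$. Thus the clusters form an admissible partition. The state $\theta^0$ is constant on them, because $I$ vanishes at $\theta^0$.

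Conversely, the differences $z_j-z_k$ within the clusters of $\mathcal P(\theta^0)$ generate a stable ideal that vanishes at $\theta^0$. They therefore lie in $I$, and the two partitions coincide. ∎

Let $N_B$ be the number of clusters in the block $B$. The fields $L_h(\mathbf 1_B)$ span a space of dimension $\min\{3,N_B\}$ over $K$. Hence

$$r(\theta^0)\ge\sum_B\min\{3,N_B\}.\tag{5}$$

**Theorem 3.3 (Accessibility).** Under (H), the network (1) is strongly accessible from every state if and only if the trivial partition is the only admissible one.

*Proof.* *(If)* Fix any state $\theta^0$. Its blocks form an admissible partition, so they are singletons. By (5), $r(\theta^0)=n$.

*(Only if)* A nontrivial admissible partition gives a torus of dimension less than $n$ that is invariant for every input. ∎

In particular, a strongly connected network with positive edge weights and pairwise distinct natural frequencies is strongly accessible from every state, through any one of its nodes.

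**Remark 1 (Noise at one node).** Replace the inputs by independent white noises. The condition $r\equiv n$ is the parabolic Hörmander condition, which guarantees smooth transition densities [16]. Thus the law of $\theta(t)$ has a smooth density for every initial state and every $t>0$ if and only if no nontrivial partition is admissible. □

## IV. Conditions for exact reduction

In this section we describe the reachable sets when admissible partitions are present. Unless stated otherwise the network is undirected, that is, $a_{jk}=a_{kj}$.

**Definition 3 (Twin clusters).** Two undriven clusters $C,C'$ of an admissible partition are *twins* if they have the same natural frequency, and $a_{jD}=a_{kD}$ for $j\in C$, $k\in C'$, and every cluster $D\ne C,C'$. □

For distinct clusters let $s_{CD}=a_{jD}/|D|$, where $j\in C$. This is the average weight between $C$ and $D$, so $s_{CD}=s_{DC}$. If $C'$ is a twin of two other clusters $C$ and $C''$, then $s_{CC'}=s_{CC''}=s_{C'C''}$. It follows that the clusters fall into *classes* of mutual twins, and that $s$ is constant within each class. Each driven node forms a class by itself.

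**Lemma 4.1 (Blocks of undirected networks).** In an undirected network, the clusters of $\mathcal P(\theta^0)$ that lie in the same block are mutual twins.

*Proof.* Label the clusters of a block $B$ by $1,\dots,N$. Denote their sizes by $n_k$ and their coordinates by $y_k\in K$, and set $s_{kk}=0$. By Lemma 3.2 it suffices to prove that $s_{jk}$ takes the same value for all $j\ne k$.

Let $\mathcal D_B\subseteq K^N$ be the space of elements of $\mathcal D$ supported on $B$. It is closed under brackets. It contains the *Möbius fields* $(P(y_j))_j$, where $P\in K[x]$ has degree at most two. It also contains the fields

$$W_k=\big(s_{jk}(y_j-y_k)^2\big)_j.$$

If $N>1$, Lemma 3.2(a) shows that $\mathcal D_B$ contains no coordinate vector. Thus $N=1$, in which case there is nothing to prove, or $N\ge4$.

*Step 1: the case $N=4$.* Here $\mathcal D_B$ must equal the three-dimensional space of Möbius fields. Its annihilator is spanned by the vector with entries $\eta_j=\prod_{l\ne j}(y_j-y_l)^{-1}$. Hence

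$$\sum_j\eta_js_{jk}(y_j-y_k)^2=0\quad\text{for every }k.\tag{6}$$

Suppose that, for some $m$, the three numbers $s_{jm}$, $j\ne m$, are not all equal. Let $t_j=\eta_j(y_j-y_m)^2$. Then $\sum_jt_j=\sum_js_{jm}t_j=0$, so the ratios of the three nonzero $t_j$ are constants. Up to sign, these ratios are cross-ratios of $y_1,\dots,y_4$. The differential of a cross-ratio is a nonzero multiple of $\sum_j\eta_j\,dy_j$. Since $G$ is a derivation of $K$ by Lemma 3.2(d), we obtain $\sum_j\eta_jGy_j=0$. Equivalently,

$$\sum_kn_k\gamma_k=0,\qquad\text{where }\gamma_k=\sum_j\eta_js_{jk}(y_j-y_k).\tag{7}$$

By the symmetry of $s$,

$$\sum_k\eta_k\gamma_ky_k^h=-\frac12\sum_{j,k}\eta_j\eta_ks_{jk}(y_j-y_k)(y_j^h-y_k^h).$$

This vanishes for $h=0$, and by (6) also for $h=1,2$. Thus $(\eta_k\gamma_k)_k$ is a multiple of $\eta$, and the $\gamma_k$ are all equal. By (7) they are zero.

The vector $(s_{jm})_{j\ne m}$ therefore solves the two independent equations $\sum_js_{jm}t_j=0$ and $\sum_js_{jm}t_j/(y_j-y_m)=0$. The vector $(1,1,1)$ also solves them, which is a contradiction. Hence $s_{jm}$ does not depend on $j\ne m$, and by symmetry $s$ is constant.

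*Step 2: a four-point constraint.* From now on $N\ge5$. For distinct $j,k,l$ define

$$\mu_{kl}(j)=(s_{jk}-s_{kl})(s_{jl}-s_{kl}).$$

We claim that, for distinct $j,k,l,m$,

$$\mu_{kl}(j)\notin\{0,\mu_{kl}(m)\}\quad\Longrightarrow\quad s_{mj}=s_{mk}=s_{ml}.\tag{8}$$

Suppose that the premise holds and the conclusion fails. For $q\notin\{k,l,m\}$ let

$$x_q=\frac{(y_q-y_l)(y_m-y_k)}{(y_q-y_k)(y_m-y_l)}.$$

This is the coordinate in which $y_k,y_l,y_m$ become $\infty,0,1$. With $v_q=(y_q-y_k)^{-1}$ we have $x_q=(v_q-v_l)/(v_m-v_l)$ and $W_kv_q=-s_{qk}$. This determines $W_kx_q$. Exchanging $k$ with $l$, or with $m$, replaces $x$ by $1/x$, or by $x/(x-1)$. We find that, up to nonzero factors independent of $q$, the fields $W_k,W_l,W_m$ send $x_q$ to the values at $x_q$ of

$$\begin{aligned}
P^k_q(x)&=(s_{qk}-s_{kl})-(s_{mk}-s_{kl})\,x,\\
P^l_q(x)&=(s_{ql}-s_{kl})\,x^2-(s_{ml}-s_{kl})\,x,\\
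P^m_q(x)&=(s_{qm}-s_{lm})(x-1)^2-(s_{km}-s_{lm})\,x(x-1).
\end{aligned}$$

The coefficients of these polynomials are constants. We regard a polynomial $P$ of degree at most two as the vector field $P\,d/dx$ on the Riemann sphere, that is, as an element of $\mathfrak{sl}_2(\mathbb C)$. The fields $P^k_q,P^l_q,P^m_q$ vanish at $\infty,0,1$, respectively, and their linearizations at these points do not depend on $q$.

Let $\mathfrak g\subseteq\mathfrak{sl}_2(\mathbb C)^{N-3}$ be the Lie algebra generated by the tuples $P^k,P^l,P^m$, and let $\pi_q$ be its projections. For every $P\in\mathfrak g$ there is $D\in\mathcal D_B$ with

$$Dy_k=Dy_l=Dy_m=0,\qquad Dx_q=P_q(x_q)\ \text{ for all }q.\tag{9}$$

For the generators, this follows by rescaling $W_k,W_l,W_m$ and subtracting Möbius fields, which annihilate the $x_q$. Property (9) is then inherited by brackets.

The premise of (8) implies that $P^k_j$ and $P^l_j$ have no common zero on the sphere. The elements of a proper subalgebra of $\mathfrak{sl}_2(\mathbb C)$ have a common zero, so $\pi_j$ is onto. Hence a Levi subalgebra of $\mathfrak g$ has a simple ideal $\mathfrak s$ that $\pi_j$ maps isomorphically onto $\mathfrak{sl}_2(\mathbb C)$. Let $S=\{q:\pi_q(\mathfrak s)\ne0\}$.

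For $q\in S$ the map $\pi_q$ sends $\mathfrak s$ onto $\mathfrak{sl}_2(\mathbb C)$. It therefore annihilates the radical of $\mathfrak g$ and the other simple ideals of the Levi subalgebra. Thus $\pi_q=\sigma_q\pi_j$ for an automorphism $\sigma_q$ of $\mathfrak{sl}_2(\mathbb C)$, and every such automorphism is induced by a Möbius transformation.

The fields $P_j^k,P_j^l,P_j^m$ are nonzero, the last one because the conclusion of (8) fails. A nonzero field has either one double zero, or two simple zeros with opposite nonzero linearizations. Each zero is thus identified by its linearization. Consequently the Möbius transformation fixes $\infty,0,1$, and $\sigma_q$ is the identity.

Therefore $\mathfrak s$ is the diagonal copy of $\mathfrak{sl}_2(\mathbb C)$ on $S$. Apply (9) to its elements $1,x,x^2$. We obtain elements of $\mathcal D_B$ that are supported on $S$, with entries proportional to $(y_q-y_k)^2$, $(y_q-y_k)(y_q-y_l)$, and $(y_q-y_l)^2$. Their $K$-span contains the three fields $L_h(\mathbf 1_S)$. Since $S$ is a nonempty proper part of $B$, this contradicts Lemma 3.2(a) and proves (8).

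*Step 3: $\mu_{kl}(j)$ does not depend on $j$.* Suppose that $\mu_{kl}(j)\ne\mu_{kl}(m)$, where without loss of generality $\mu_{kl}(j)\ne0$. By (8), the weights $s_{mj},s_{mk},s_{ml}$ have a common value $w$.

If $\mu_{kl}(m)\ne0$, then (8) also gives $s_{jk}=s_{jl}=s_{jm}=w$, and the two values of $\mu_{kl}$ agree. Hence $\mu_{kl}(m)=0$, so that $s_{kl}=w$ and $s_{jk},s_{jl}\ne w$. Now $\mu_{kj}(m)=(w-s_{kj})^2$ is nonzero, and it differs from $\mu_{kj}(l)=(w-s_{kj})(s_{lj}-s_{kj})$. By (8), $s_{lj}=s_{lk}=w$, a contradiction. We can thus write $\mu_{kl}$ for $\mu_{kl}(j)$.

*Step 4: all weights are equal.* In a triangle with weights $a,b,c$, the three values of $\mu$ are

$$(b-a)(c-a),\qquad(a-b)(c-b),\qquad(a-c)(b-c).$$

Their product is nonpositive. If $a,b,c$ are distinct, their reciprocals sum to zero.

Suppose that a triangle has exactly two equal weights, say $s_{mk}=s_{ml}=w\ne s_{kl}$. Then $\mu_{kl}=(w-s_{kl})^2>0$ and $\mu_{km}=0$. Some $j\ne k,l$ has $s_{jk}\ne w$, since otherwise $W_k$ minus a Möbius field would be a nonzero multiple of a coordinate vector. The equality $\mu_{kl}(j)=(w-s_{kl})^2$ gives $s_{jl}\ne w$, and $\mu_{km}(j)=0$ gives $s_{jm}=w$. Evaluating at $m$, we get $\mu_{kj}=(w-s_{kj})^2>0$ and $\mu_{lj}=(w-s_{lj})^2>0$. All three values of $\mu$ on the triangle $j,k,l$ are then positive, which is impossible.

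So in each triangle the weights are either all equal, and $\mu$ vanishes on its sides, or all distinct, and $\mu$ is nonzero on its sides. Triangles that share a side have the same type, so all triangles do.

In the second case, $\nu=1/\mu$ sums to zero on every triangle. Adding the relations for the triangles $123$ and $124$, and subtracting those for $134$ and $234$, gives $\nu_{12}=\nu_{34}$. The same holds for any two disjoint pairs. Hence $0=\nu_{12}+\nu_{13}+\nu_{23}=3\nu_{45}$, a contradiction. Only the first case remains, and $s$ is constant. ∎

For a state $\theta$, let $\mathcal M(\theta)$ be the set of states obtained by applying, to each twin class of $\mathcal P(\theta)$, its own Möbius automorphism of the unit disk. As an orbit of a Lie group, $\mathcal M(\theta)$ is an analytic manifold.

**Theorem 4.2 (Reachable sets of undirected networks).** Let the network be undirected and satisfy (H). For every state $\theta$ and every $t>0$, the set $\mathcal R_t(\theta)$ is contained in $\mathcal M(\theta)$ and has nonempty interior in it. Moreover,

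$$r(\theta)=\dim\mathcal M(\theta)=\sum_T\min\{3,|T|\},$$

where $T$ ranges over the twin classes of $\mathcal P(\theta)$ and $|T|$ is the number of clusters in $T$.

*Proof.* The inclusion is the Watanabe–Strogatz argument. Let $T$ be an undriven class with internal weight $s_T$, where $s_T=0$ if $|T|=1$. On the invariant torus of $\mathcal P(\theta)$, all $C\in T$ obey the same Riccati equation

$$\dot z_C=\mathrm i\omega_Tz_C+\tfrac12\big(H_T-\overline{H_T}\,z_C^2\big),\qquad H_T=\sum_{D\notin T}|D|s_{CD}z_D+s_T\sum_{D\in T}|D|z_D,$$

because the term $D=C$ contributes zero. The flow of this equation consists of Möbius automorphisms of the disk [6]. Hence $\mathcal M(\theta)$ is invariant for every input, and

$$r(\theta)\le\dim\mathcal M(\theta)\le\sum_T\min\{3,|T|\}.$$

By Lemma 4.1, each class is a union of blocks. The function $\min\{3,\cdot\}$ is subadditive, so (5) gives the reverse inequality. The statement on the interior follows from [14], applied on $\mathcal M(\theta)$. ∎

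**Corollary 4.3 (Constants of motion).** Let the network be undirected and satisfy (H). Near any state with pairwise distinct phases, every smooth function that is conserved for all inputs is a function of cross-ratios of twin nodes. The network is strongly accessible from such a state if and only if no four nodes are mutual twins.

*Proof.* At such states $\mathcal P(\theta)$ is trivial. A conserved function is annihilated by $f$ and by the $e_j$, $j\in\mathcal U$, hence by $\mathcal L$. By Theorem 4.2, $\mathcal L$ spans the common kernel of the differentials of the cross-ratios of twin nodes. Both statements follow. ∎

Symmetry of the weights cannot be dropped from Theorem 4.2. The next construction is reminiscent of the persistence of rational functions in the half-wave maps equation [17].

**Theorem 4.4 (A hierarchy of invariant sets in directed networks).** Let $n=N+1$ and $\mathcal U=\{n\}$, and let $\zeta_j=e^{\mathrm i\varphi_j}$, $j\le N$, be distinct. For distinct $j,k\le N$ let

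$$\omega_j=\omega,\qquad a_{jn}=b>0,\qquad a_{jk}=\alpha+\beta\cot\frac{\varphi_j-\varphi_k}{2},$$

where $\beta\ne0$ and $\alpha$ is large enough to make these weights positive. For $d\ge1$ with $2d+1<N$, let $X_d\subset\mathbb C^N$ be the Zariski closure of the set of vectors $(\rho(\zeta_j))_{j\le N}$, where $\rho$ is a rational function of degree at most $d$ with no pole at the $\zeta_j$.

Then $X_d$ has dimension $2d+1$, and the condition $(z_1,\dots,z_N)\in X_d$ is preserved by every input. It is satisfied by the values of every Blaschke product of degree at most $d$. In particular it holds at states with pairwise distinct phases, although no two nodes are twins.

*Proof.* Let $\rho=P/Q$, where $P,Q$ are coprime, have degree $d$, and do not vanish at the $\zeta_j$. The points $z_j=\rho(\zeta_j)$ obtained in this way are dense in $X_d$. The variations of $\rho$ are the functions $(\dot PQ-P\dot Q)/Q^2$. Their numerators fill the space of polynomials of degree at most $2d$, because the kernel of $(\dot P,\dot Q)\mapsto\dot PQ-P\dot Q$ is spanned by $(P,Q)$. This gives the dimension of $X_d$.

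Let $H^\pm=bz_n^{\pm1}+\alpha\sum_{k\le N}z_k^{\pm1}$, and define

$$\chi(\zeta)=\mathrm i\omega\rho+\frac{H^+-H^-\rho^2}{2}+\frac{\mathrm i\beta}{2}\sum_{k\le N}\frac{\zeta+\zeta_k}{\zeta-\zeta_k}\cdot\frac{z_k^2-\rho^2}{z_k}+2\mathrm i\beta\zeta\rho'.$$

The singularities at the $\zeta_k$ are removable, and $Q^2\chi$ is a polynomial of degree at most $2d$. Thus $\chi$ is a variation of $\rho$.

At $\zeta=\zeta_j$, the term $k=j$ contributes $-2\mathrm i\beta\zeta_j\rho'(\zeta_j)$, which cancels the last term of $\chi$. Since $\cot\frac{\varphi_j-\varphi_k}2=\mathrm i\frac{\zeta_j+\zeta_k}{\zeta_j-\zeta_k}$, equation (2) gives $fz_j=\chi(\zeta_j)$. Hence $fp$ vanishes on $X_d$, for every value of $z_n$, whenever $p$ does. The ideal of $X_d$ is therefore stable.

Blaschke products have unit modulus on the circle, so their values define states, and $\rho(\zeta)=\zeta$ gives distinct phases. Finally, for each $k\le N$ the weights $a_{jk}$, with $j\le N$ and $j\ne k$, are pairwise distinct. This excludes twins. ∎

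## V. Control of synchronization patterns

The previous results concern the family of all inputs. In this section we show that one explicit input, of arbitrarily small amplitude, can replace this family.

**Definition 4 (Rich input).** An input is *rich of order $d$* if

$$u_j(t)=\sum_{h=1}^dc_{jh}\cos(\lambda_{jh}t+\psi_{jh}),\qquad j\in\mathcal U,$$

where all $c_{jh}$ are nonzero and the $\lambda_{jh}$ are linearly independent over $\mathbb Q$. □

**Lemma 5.1 (Excitation).** Let $x(t)$ solve $\dot x=F+\sum_ju_jE_j$, where $F$ and the $E_j$ are polynomial or Laurent polynomial fields in at most $d$ variables, and $u$ is rich of order $d$. Then $F$ and the $E_j$ preserve the ideal of (Laurent) polynomials that vanish along $x(t)$.

*Proof.* The solution is analytic, so we can work in the fraction field of analytic functions of $t$. Let $p\ne0$ vanish along $x$. Then $Fp+\sum_ju_jE_jp$ vanishes along $x$, and it suffices to show that each $E_jp$ does.

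Suppose that $E_jp$ does not. Let $L$ be the field generated over $\mathbb C$ by the functions $e^{\mathrm i\lambda_{kh}t}$ with $k\ne j$. Then $u_j\in L(x)$, so $L(x)$ is closed under differentiation. It therefore contains the $d$ functions $e^{\mathrm i\lambda_{jh}t}$, which are linear combinations of derivatives of $u_j$. By the rational independence of the frequencies, these functions are algebraically independent over $L$. However, $p(x)=0$ implies that $L(x)$ has transcendence degree less than $d$ over $L$, a contradiction. ∎

**Theorem 5.2 (Cluster synchronization under a rich input).** Assume (H), let the input be rich of order $d\ge n$, and let $\theta(t)$ be the solution of (1) from any state $\theta^0$. A trigonometric polynomial that vanishes along $\theta(t)$ on an interval vanishes on every state reachable from $\theta^0$. Moreover, for any two nodes $j,k$ the following are equivalent:

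(i) $\dot\theta_j=\dot\theta_k$ on some interval of positive length;

(ii) $\theta_j=\theta_k$ at all times;

(iii) $j$ and $k$ lie in the same cluster of $\mathcal P(\theta^0)$.

In particular, a partition is the exact synchronization pattern of some solution if and only if it is admissible.

*Proof.* By analyticity, a trigonometric polynomial that vanishes on an interval vanishes along the whole solution. By Lemma 5.1 these polynomials form a stable ideal, which is therefore contained in $I$. This proves the first statement.

Clearly (iii) implies (ii), and (ii) implies (i). If (i) holds, then $z_j=cz_k$ in $K$ for a constant $c$. Applying $L_0(\mathbf 1_B)$, where $B$ is the block of $j$, shows that $k\in B$ and $c=1$. Lemma 3.2 then gives (iii). Finally, every admissible partition equals $\mathcal P(\theta^0)$ when $\theta^0$ assigns distinct phases to its clusters. ∎

**Remark 2 (Necessity of the input).** Consider the undirected network whose nonzero weights are $a_{13}=a_{14}=1$ and $a_{23}=a_{24}=2$, with $\omega=(0,0,4,-4)$ and $u=0$. It has the solutions $\theta=(0,0,x,-x)$, where $\dot x=4-3\sin x$. The speeds of the clusters $\{3\},\{1,2\},\{4\}$ are strictly ordered at all times, so assumption (A1) of [1] holds. Yet $a_{13}\ne a_{23}$. Thus (A1) does not make the cluster conditions necessary. By Theorem 5.2, any rich input of order four at node 3 removes all solutions with this pattern. □

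Accessibility does not imply controllability. If two undriven nodes satisfy

$$a_{jk}+a_{kj}>|\omega_j-\omega_k|+\sum_{l\ne j,k}(a_{jl}+a_{kl}),$$

then no input can leave the region $|\theta_j-\theta_k|\le\pi/2$. Such trapping regions disappear for weak coupling and nonresonant frequencies. Our proof linearizes along a reference input, in the spirit of [18].

**Theorem 5.3 (Global controllability).** Assume (H), and let $k^{\mathsf T}\omega\ne0$ for every nonzero $k\in\mathbb Z^n$ with $\sum_jk_j=0$. Replace the weights $a_{jk}$ by $\varepsilon a_{jk}$. For every sufficiently small $\varepsilon>0$ there is a time $\tau$ such that any state can be steered exactly to any other state in time $\tau$, with inputs satisfying $|u_j|\le\varepsilon$.

*Proof.* Choose $\lambda\in\mathbb R^{2n|\mathcal U|}$ such that $k^{\mathsf T}\omega+l^{\mathsf T}\lambda\ne0$ for all integer vectors $(k,l)\ne0$ with $\sum_jk_j=0$. Almost every $\lambda$ has this property. Let $v_j(\psi)=\frac1{4n}\sum_{h=1}^{2n}\cos\psi_{jh}$ for $j\in\mathcal U$. The reference inputs $u=\varepsilon v(\psi+\lambda t)$ are rich of order $2n$ and bounded by $\varepsilon/2$.

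*Step 1: local steering.* We first show that the linearization along any reference solution is controllable on $[0,1]$. Otherwise, the adjoint equation has a nonzero solution $\xi$ with $\xi_j\equiv0$ for all $j\in\mathcal U$.

The pair $(z,\xi)$ solves a system in $2n$ variables whose fields are the cotangent lifts of $f$ and the $e_j$. The lift of a field $D$ sends the function $\xi^{\mathsf T}X$ to $\xi^{\mathsf T}[D,X]$. By Lemma 5.1, $\xi^{\mathsf T}X$ vanishes along the solution for every $X\in\mathcal L$. The natural frequencies are distinct, so $r\equiv n$ by Theorem 3.3. Hence $\xi=0$, a contradiction.

Let $\Gamma$ be the controllability Gramian of the linearization. Its determinant is analytic in $(\theta(0),\psi,\varepsilon)$ and positive for $\varepsilon>0$. The Łojasiewicz inequality [19] states that, if two analytic functions $g_1,g_2$ on a compact semianalytic set satisfy $g_1^{-1}(0)\subseteq g_2^{-1}(0)$, then $|g_1|\ge c|g_2|^\kappa$ for some $c,\kappa>0$. Thus $\det\Gamma\ge c\varepsilon^\kappa$ for $\varepsilon\in[0,1]$, uniformly in $\theta(0)$ and $\psi$.

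Let $\Phi$ be the transition matrix of the linearization. Perturb the input at each $j\in\mathcal U$ by $(\Phi(1,t)^{\mathsf T}w)_j$, where $w\in\mathbb R^n$ and $|w|\le1$. The map $w\mapsto\theta(1)$ has derivative $\Gamma$ at $w=0$, and its first and second derivatives are uniformly bounded. By the inverse function theorem, there is an integer $m$ with the following property. For all small $\varepsilon$, perturbations bounded by $\varepsilon/2$ reach the whole ball of radius $\varepsilon^m$ around the reference endpoint.

*Step 2: averaging.* The reference system has the form $\dot\theta=\omega+\varepsilon g(\theta,\psi)$, $\dot\psi=\lambda$. Here $g$ is a trigonometric polynomial whose harmonics $(k,l)$ satisfy $\sum_jk_j=0$. This class is closed under products and derivatives. By nonresonance, starting from $h_0=\theta$, we can successively solve within this class

$$(\omega^{\mathsf T}\partial_\theta+\lambda^{\mathsf T}\partial_\psi)h_s+(\partial_\theta h_{s-1})\,g=\text{constant},\qquad s=1,\dots,m.$$

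For small $\varepsilon$ and each $\psi$, the map $\theta\mapsto\phi=\sum_{s=0}^m\varepsilon^sh_s$ is a diffeomorphism of $\mathbb T^n$ that is $C^1$-close to the identity. Along reference solutions, $\dot\phi=\Omega_\varepsilon+O(\varepsilon^{m+1})$ for a constant vector $\Omega_\varepsilon$.

*Step 3: global steering.* By Steps 1 and 2, from any $\phi$ and at any starting time, one unit of time suffices to reach every point within distance $\varepsilon^m/4$ of $\phi+\Omega_\varepsilon$. After $\tau$ such steps we reach every point within distance $\tau\varepsilon^m/4$ of $\phi+\tau\Omega_\varepsilon$. For any integer $\tau>4\pi\sqrt n\,\varepsilon^{-m}$, this is the whole torus. ∎

## VI. Conclusion

We have determined which relations among phases survive the forcing of an undirected Kuramoto network satisfying (H): they are cluster synchronization and the Möbius reduction of twin clusters. For directed networks satisfying (H), the cluster conditions of [1] still decide strong accessibility from every state, as well as the synchronization patterns that are possible under a rich input. Theorem 4.4 shows that directed networks can have further invariant sets. Their complete classification remains open, as does the case of signed weights and phase lags.
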